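# An Entropy Law for Double Robustness Under Staggered Adoption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the bias of a panel estimator can be when the assignment model and the two-way-fixed-effects model are both wrong. Our main results concern static treatment effects that vary over time but not over units, with the number of units growing first. Suppose that mean outcomes deviate from the two-way model by at most $\delta$, that the treatment path has entropy $H$, and that unobserved confounders carry at most $\kappa\le H$ nats of information about it. In every design, every estimator has worst-case bias at least $2\delta\kappa/H$. In every staggered adoption design with $H\ge2$, an explicit estimator of a design-determined convex average of effects attains this bound up to $12\delta/\sqrt H$. For the equally weighted effect with uniform adoption dates, we find the asymptotically exact minimax bias at every level of confounding. By contrast, one bit of confounding can give any unit-reweighted two-way regression a bias of $\delta$, however long the staggered panel. The law extends to persistent Markov treatments. It fails for one-off treatments and for unobserved effect heterogeneity across units.

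## 1 Introduction

Applied researchers often estimate the effect of a binary treatment by the two-way-fixed-effects (TWFE) regression
$$Y_{it}=\alpha_i+\lambda_t+\tau W_{it}+\epsilon_{it},\qquad i\le n,\quad t\le T.\tag{1.1}$$
Arkhangelsky, Imbens, Lei and Luo (2021), henceforth AILL, combine this regression with a model for the treatment path. Their reshaped inverse propensity weighted (RIPW) estimator is consistent if either model is correct. When both are wrong, their Theorem 3.1 bounds its bias by a constant times the product of the two specification errors. This guarantee is informative only if one model is nearly right.

In this paper, we ask how far the guarantee can be improved. Let $\delta$ bound the deviation of mean outcomes from (1.1), let $H$ be the entropy of the treatment path, and let $\kappa\le H$ bound its mutual information with the confounder. Suppose effects are static and common to all units. For every staggered design, and for a convex average of period effects determined by that design, we show that
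$$\text{minimax bias}=2\delta\left\{\frac{\kappa}{H}+O(H^{-1/2})\right\}.\tag{1.2}$$
What matters is therefore the *share* of the randomness in timing that is confounded. For fixed $\delta>0$ and growing $H$, the bias can be driven to zero if and only if $\kappa=o(H)$. Neither model has to be close to correct.

Section 2 constructs the estimator behind (1.2). It is linear, doubly robust, and does not use $\kappa$ or $\delta$. Section 3 gives the matching lower bound, which covers all estimators. For uniform adoption dates and the equally weighted effect, it also gives the exact leading term as $T\to\infty$. For small $\kappa$ this term is approximately $\pi\delta\sqrt{2\kappa}/\log T$, so the product bound improves by a factor of order $\log T$ and no more. No choice of reshaped distribution lets the RIPW estimator share in this gain. Section 4 considers treatments that can be switched off.

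Our results relate to work on the limits of double robustness. Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) show that product rates cannot be improved in cross sections without further structure. Chernozhukov et al. (2021) derive product bounds on omitted variable bias, and Wang et al. (2026) develop such bounds for difference-in-differences. Manski and Pepper (2018) and Rambachan and Roth (2023) bound violations of parallel trends, while Jin, Ren and Zhou (2022) bound selection by an $f$-divergence. We restrict both errors and ask how the best attainable bias depends on the design.

Like that of Arkhangelsky and Imbens (2022), our estimator uses weights with zero row and column sums. Armstrong, Weidner and Zeleneev (2022) choose weights with small operator norm to guard against interactive effects. Alexopoulos (2026) shows that staggered timing makes such a correction useful for imputation estimators. These papers do not restrict the information that confounders carry about timing.

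The closest mathematical work concerns the triangular matrix of staggered adoption. Kwapień and Pełczyński (1970) studied it with the Hilbert kernel. Srinivasan and Yehudayoff (2023) combined that kernel with a Fourier representation from Bennett (1977) to show that its complex discrepancy is asymptotic to $\pi/(2\log T)$. We borrow both ideas, and they already suggest the order $1/\log T$ for bounded selection. Our contribution is the sharp dependence on information, including $\kappa$ of order $H$ and arbitrary adoption distributions. The upper bounds also use Zygmund's (1959) inequality for conjugate functions and the information bound on selection bias of Russo and Zou (2016).

Throughout, logarithms are natural. We write $H$ for entropy, $I$ for mutual information, and $\mathrm{KL}$ for Kullback–Leibler divergence. The matrix $J$ subtracts from a vector in $\mathbb R^T$ the mean of its entries.

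## 2 Conjugate-Weighted Estimator With Misspecified Models

### 2.1 A causal framework

We observe $n$ i.i.d. units and drop the unit index. Each has covariates $X$, a path $W$ with support $\mathbb S\subset\{0,1\}^T$, and outcomes $Y_t=Y_t(W_t)$, where $T\ge2$. As in the main analysis of AILL, there are no dynamic effects. A latent variable $U$ of arbitrary dimension includes $X$. The true generalized propensity score is $q(w\mid U)$. The analyst postulates a fixed distribution $\hat q(\cdot\mid X)$ on $\mathbb S$ that is bounded away from zero.

**Assumption 2.1 (mean ignorability).** Potential outcomes and $\alpha(U)$ have finite second moments, and for $d\in\{0,1\}$,
$$\mathbb E[Y_t(d)\mid U,W]=\alpha(U)+\lambda_t+m_t(U)+d\{\tau_t+\nu_t(U)\},\qquad \mathbb E\,\nu_t(U)=0.$$

**Assumption 2.2 (outcome error).** For all $t$, $|m_t(U)|\le\delta$ and $|\nu_t(U)|\le\delta'$.

**Assumption 2.3 (assignment error).** $\mathbb E\,\mathrm{KL}\{q(\cdot\mid U)\,\|\,\hat q(\cdot\mid X)\}\le\kappa$.

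Any fixed regression adjustment may be subtracted from the outcomes first. We impose no smoothness or factor structure on $m$. Conditioning on the latent variables gives the unit-specific framework of AILL. For fixed $T$ and scores bounded away from zero, the divergence in Assumption 2.3 is comparable to their squared assignment error. With constant effects, their bias bound thus reads $O(\delta\sqrt\kappa)$.

### 2.2 Causal estimands and minimax bias

For non-negative weights $\xi$ summing to one, the doubly average treatment effect (DATE) is $\tau^*(\xi)=\sum_t\xi_t\tau_t$. The *asymptotic bias* of an estimator $\hat\tau_n$ is the infimum of those $b\ge0$ for which $\mathbb P(|\hat\tau_n-\tau^*(\xi)|>b)\to0$ as $n\to\infty$.

Given a distribution $p$ of paths, let $\mathcal M(p;\kappa,\delta,\delta')$ contain all models without covariates that satisfy Assumptions 2.1–2.3 with $W\sim p=\hat q$. Assumption 2.3 then says that $I(W;U)\le\kappa$. The *minimax bias* $B(p,\xi;\kappa,\delta,\delta')$ is the infimum, over all estimator sequences, of the largest asymptotic bias in this class. We omit $\delta'$ when it is zero.

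### 2.3 The estimator

Under staggered adoption, $W=w(A)$, where $A\in\{0,\dots,T\}$ and $w_t(a)=1\{t>a\}$. Let $\Pi$ be a distribution on the support of $A$ with $H(\Pi)>1$. Put $F_a=\sum_{b<a}\Pi_b$, and assign to cohort $a$ the interval $I_a=[F_a,F_{a+1})$. Let $c_0=0$ and $c_T=1$, and let $c_a=(F_a+F_{a+1})/2$ otherwise. Define
$$\ell(x)=\log|2\sin\pi x|,\qquad K_t(x)=\ell(x-c_t)-\ell(x-c_{t-1}),\tag{2.1}$$
$$D=-\sum_a\int_{I_a}\ell(x-c_a)\,dx,\qquad G_{at}=\frac1D\int_{I_a}K_t(x)\,dx,\qquad \xi_t(\Pi)=\sum_{a<t}G_{at}.$$
Let $\bar Y_t(a)$ be the weighted mean of $Y_t$ in cohort $a$, with weights proportional to $1/\hat q(a\mid X)$. The *conjugate-weighted estimator* is
$$\hat\tau=\sum_{a,t}G_{at}\bar Y_t(a).$$
With equal cohorts, an outcome observed $j\ll T$ periods after adoption receives weight roughly proportional to $1/j$. An outcome $j$ periods before adoption receives the opposite weight. Every time scale therefore contributes about equally.

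**Proposition 2.1.** *We have $D>H(\Pi)-1$. The rows and columns of $G$ sum to zero. The weights $\xi_t(\Pi)$ are non-negative and sum to one.*

The bias is governed by the function
$$\Psi(\kappa)=\inf_{0<s<1}\frac{\kappa+\psi(s)}{s},\qquad \psi(s)=-\log\cos\frac{\pi s}{2}.$$
It is concave and increasing, and Appendix A.1 shows that
$$\max\{\kappa,\ \pi\sqrt{\kappa/2}\}\le\Psi(\kappa)\le\kappa+\pi\sqrt{\kappa/2}.\tag{2.2}$$

Let $z_a=\mathbb E[1\{A=a\}/\hat q(a\mid X)]$, and let $\Lambda$ bound the normalized weights $\Pi_a/\{z_a\hat q(a\mid X)\}$. Without covariates and with $\Pi=\hat q=p$, we can take $\Lambda=1$. Let $\Pi_{\min}$ be the smallest positive entry of $\Pi$.

**Theorem 2.1.** *Under staggered adoption and Assumptions 2.1–2.3, if $H(\Pi)>1$, then*
$$\big|\operatorname{plim}\hat\tau-\tau^*(\xi(\Pi))\big|\le\frac{2\delta\,\Psi(\Lambda\kappa)+2\delta'\,\Psi(\log\Pi_{\min}^{-1})\sqrt{2\Lambda\kappa}}{H(\Pi)-1}.$$

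In particular, $\hat\tau$ is consistent if $\kappa=0$ or if $\delta=\delta'=0$.

## 3 Minimax Bias Under Staggered Adoption

### 3.1 The entropy law

**Theorem 3.1.** *Let $p$ be a distribution on $\{0,1\}^T$ with entropy $H>0$, and let $0\le\kappa\le H$.*

*(a) For every $\xi$, $B(p,\xi;\kappa,\delta)\ge2\delta\kappa/H$.*

*(b) If $p$ is a staggered design with $H\ge2$, then*
$$\frac{2\delta\kappa}{H}\le B(p,\xi(p);\kappa,\delta)\le\frac{2\delta\,\Psi(\kappa)}{H-1}\le2\delta\left(\frac\kappa H+\frac6{\sqrt H}\right).$$

The example behind (a) is simple. A fraction $\kappa/H$ of the units are treated exactly when their baseline outcome is high, and the rest are randomized. Part (b) says that under staggered adoption no other use of the same information does materially more harm.

### 3.2 The equally weighted DATE

The weights $\xi(p)$ are determined by the design, and the two sides of (b) need not match for bounded $\kappa$. The next result removes both limitations for uniform adoption dates.

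**Theorem 3.2.** *Let $A$ be uniform on $\{0,\dots,T\}$, let $\xi_t=1/T$, and let $0<\kappa\le\log(T+1)$.*

*(a) As $T\to\infty$, uniformly in $\kappa$ and $\delta$,*
$$B(p,\xi;\kappa,\delta)=(1+o(1))\,\frac{2\delta\,\Psi(\kappa)}{\log T}.$$

*(b) For all sufficiently large $T$, up to universal constant factors,*
$$B(p,\xi;\kappa,\delta,\delta')\asymp\frac{\delta\,(\sqrt\kappa+\kappa)}{\log T}+\delta'\min\{1,\sqrt\kappa\}.$$

*One linear estimator, which does not depend on $(\kappa,\delta,\delta')$, attains both bounds.*

For example, if $q(a\mid U)\le\Gamma p_a$ for all $a$, then $I(A;U)\le\log\Gamma$. With $\delta$ fixed and $\delta'=0$, the bias vanishes even when $\Gamma$ diverges, provided that $\Gamma=T^{o(1)}$.

Part (b) separates two errors that AILL combine in a single measure. A longer panel reduces the bias from misspecified baseline outcomes. It does not reduce the order of the bias from unobserved effect heterogeneity, and for that component the product bound is optimal in order when $\kappa\le1$.

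### 3.3 Bias of RIPW estimators

The RIPW estimator fits (1.1) with unit weights $\Pi(W)/p(W)$. Write $\bar w=\sum_a\Pi_aw(a)$ and $V=\sum_a\Pi_a\|J(w(a)-\bar w)\|^2$. If $V>0$, partialling out the fixed effects shows that its probability limit is
$$\frac1V\sum_a\Pi_a\,(w(a)-\bar w)^\top J\,\mathbb E[Y\mid A=a].\tag{3.1}$$

**Theorem 3.3.** *Let $p$ be any staggered design, and let $\Pi$ be any distribution on its support with $V>0$. There is a model in $\mathcal M(p;\kappa,\delta)$ with no treatment effect and a binary confounder in which (3.1) is at least $\delta\min\{1,\sqrt{\kappa/\log2}\}$.*

In the setting of Theorem 3.2(a) with bounded $\kappa$, every reshaping is therefore suboptimal by a factor of order at least $\log T$.

**Remark 3.1.** For the equally weighted DATE, AILL use $\Pi_0=\Pi_T=(T+1)/(4T)$ and $\Pi_a=1/(2T)$ otherwise. With uniform adoption dates, this choice can have bias $(1+o(1))\delta$ already at $\kappa=2\log2/(T+1)$. The minimax bias there has order $\delta/(\sqrt T\log T)$.

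### 3.4 Discussion

A confounder can imitate a permanent step at one time scale with a bounded amount of information, and this suffices to mislead a weighted regression. To imitate the step exactly, it must act at all $\log T$ scales. The lower bound in Theorem 3.2(a) uses a mixture of square waves that does so at asymptotically the least cost.

The smaller bias does not require a variance that grows with $T$. The weights in Theorem 3.2 have absolute row sums $O(1/T)$. Suppose $\operatorname{Var}(Y_t-\alpha(U)\mid A)\le\sigma^2$. Conditional on cohort sizes of at least $n/\{2(T+1)\}$, the variance is then $O(\sigma^2/n)$.

The lower bounds in Theorems 3.1(b) and 3.2(a) do not rest on failures of overlap or on the weakness of mean ignorability. Remark B.1 shows that they persist under full independence given $U$ and strict overlap, if the noise variance and the overlap constant are left unrestricted.

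## 4 Designs With Reversible Treatments

By Theorem 3.1, staggered designs are asymptotically as robust as any design with the same entropy. Persistent on-off treatments share this property.

**Theorem 4.1.** *Let $W_1$ be a fair coin, and let the treatment switch between consecutive periods independently with probability $\rho$. Let $\xi_t=1/T$. If $\rho\to0$ and $\rho T\to\infty$, then uniformly over $0\le\kappa\le H$,*
$$B(p,\xi;\kappa,\delta)=2\delta\{\kappa/H+o(1)\}.$$

Without persistence the law can fail.

**Proposition 4.1.** *Let $\xi$ be arbitrary.*

*(a) If each unit is treated in at most one period, then $B(p,\xi;\kappa,\delta)\ge\delta\min\{1,\sqrt{\kappa/\log2}\}$.*

*(b) If $W$ consists of independent fair coins and $\kappa\le H$, then $B(p,\xi;\kappa,\delta)\ge2\delta\sqrt{\kappa/H}$.*

Consider an event whose date is uniform and subject to one bit of confounding. If the event starts a permanent treatment, the minimax bias tends to zero with $T$. If it is a one-off treatment, the minimax bias is at least $\delta$.

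## 5 Conclusion

For static effects common to all units, staggered timing offers more protection against misspecification than reweighted TWFE regression can use. The limit of that protection is the confounded share of the entropy of the adoption date. Under bounded selection the gain is only logarithmic in the number of dates, so it may be modest in short panels. We have not studied dynamic effects, estimated assignment models, or the finite-sample trade-off between bias and variance.

## Appendix A. Upper Bounds

### A.1 Preliminaries

We use the Donsker–Varadhan inequality
$$\mathbb E_PZ\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z,\tag{A.1}$$
and Pinsker's inequality, $\mathbb E|r-1|\le(2\,\mathbb E[r\log r])^{1/2}$ for a probability density $r$.

The product formula $\cos(\pi s/2)=\prod_{j\text{ odd}}(1-s^2/j^2)$ gives
$$\frac{\pi^2s^2}8\le\psi(s)\le\frac{\pi^2s^2}{8(1-s)}.$$
Minimizing over $s$, and noting that $(\kappa+\psi(s))/s\ge\kappa$, yields (2.2).

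The next lemma is Zygmund's inequality for step functions. We include its classical proof.

**Lemma A.1.** *Let $0=c_0\le\dots\le c_T=1$ and $y\in[-\frac12,\frac12]^T$. Put $Z_y=\sum_ty_tK_t$, with $K_t$ as in (2.1). For $|s|<1$, $\int_0^1e^{sZ_y(x)}dx\le e^{\psi(s)}$.*

*Proof.* On the unit disc, define the analytic function
$$\Phi(\zeta)=\sum_ty_t\int_{c_{t-1}}^{c_t}\frac{1+\zeta e^{-2\pi iz}}{1-\zeta e^{-2\pi iz}}\,dz.$$
Its real part is a Poisson average of the $y_t$, so $|\operatorname{Re}\Phi|\le\frac12$. Also, $\Phi(0)$ is real. The integrand equals $1+(\pi i)^{-1}\partial_z\log(1-\zeta e^{-2\pi iz})$. Hence $-\pi\operatorname{Im}\Phi(re^{2\pi ix})\to Z_y(x)$ for almost every $x$ as $r\uparrow1$. By the mean value property,
$$1\ge\cos(\pi s\Phi(0))=\int_0^1\operatorname{Re}e^{i\pi s\Phi(re^{2\pi ix})}dx\ge\cos\frac{\pi s}2\int_0^1e^{-\pi s\operatorname{Im}\Phi(re^{2\pi ix})}dx.$$
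Fatou's lemma completes the proof. ∎

### A.2 Proof of Proposition 2.1

Since $\ell(x)\le\log(2\pi|x|)$ and $c_a\in[F_a,F_{a+1}]$,
$$D\ge-\sum_a\int_0^{\Pi_a}\log(2\pi x)\,dx=H(\Pi)+1-\log2\pi>H(\Pi)-1.$$
The function $\ell$ is even and 1-periodic, with $\int_0^1\ell=0$. Thus $\sum_tK_t=0$ and $\int_0^1K_t=0$, which gives the row and column sums. Moreover, $\sum_{t>a}K_t(x)=\ell(x)-\ell(x-c_a)$. Integrating over $I_a$ and summing over $a$ gives $\sum_t\xi_t=1$.

Using the odd antiderivative of $\ell$, we obtain
$$D\xi_t=\int_0^{F_t}K_t(x)\,dx=\int_{c_{t-1}}^{c_t}\{\ell(z)-\ell(z-F_t)\}\,dz.$$
On the right half of $I_{t-1}$ and the left half of $I_t$, we have $|z-F_t|\le\min(z,1-z)$. The integrand is non-negative there. For $t=1$, the range includes all of $I_0$ in place of its right half, and the integral over $I_0$ is zero by reflection. The same holds for $I_T$ when $t=T$. Hence $\xi_t\ge0$. ∎

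### A.3 Proof of Theorem 2.1

**Lemma A.2.** *Let $r_a$ be probability densities with respect to the law $P_U$ of $U$, and put $\kappa_a=\mathbb E[r_a\log r_a]$. If $|m_t|\le\delta$, then*
$$\Big|\sum_{a,t}G_{at}\mathbb E[r_am_t]\Big|\le\frac{2\delta}D\Psi\Big(\sum_a\Pi_a\kappa_a\Big).$$
*Moreover, $\sum_t|G_{at}|\le2\Pi_a\Psi(\log\Pi_a^{-1})/D$ whenever $\Pi_a>0$.*

*Proof.* Let $Q$ be the product of $P_U$ and Lebesgue measure on $[0,1)$. Let $P$ have density $r_a(u)$ with respect to $Q$ on $\{x\in I_a\}$. Then $\mathrm{KL}(P\|Q)=\sum_a\Pi_a\kappa_a$, and the sum to be bounded equals $(2\delta/D)\,\mathbb E_PZ_{m(U)/2\delta}(x)$. Apply (A.1) to $\pm sZ$, use Lemma A.1 for each $u$, and minimize over $s$.

For the second claim, take $y_t=\frac12\operatorname{sign}G_{at}$. Argue in the same way with $P$ uniform on $I_a$ and $Q$ uniform on $[0,1)$. ∎

To prove the theorem, put $R_a=q(a\mid U)/\hat q(a\mid X)$ and $r_a=R_a/z_a$, so that $\mathbb Er_a=1$. By the law of large numbers and Assumption 2.1,
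$$\bar Y_t(a)\to\mathbb E\big[r_a\{\alpha+\lambda_t+m_t+w_t(a)(\tau_t+\nu_t)\}\big].$$
The zero row and column sums remove $\alpha$ and $\lambda$. Since $\mathbb E\nu_t=0$,
$$\operatorname{plim}\hat\tau-\tau^*(\xi(\Pi))=\sum_{a,t}G_{at}\mathbb E[r_am_t]+\sum_{a<t}G_{at}\mathbb E[(r_a-1)\nu_t].\tag{A.2}$$
Let $\varphi(x)=x\log x-x+1\ge0$. Because $z\log z\ge z-1$, we have $\kappa_a\le\mathbb E\varphi(R_a)/z_a$. Therefore
$$\sum_a\Pi_a\kappa_a\le\Lambda\,\mathbb E\sum_a\hat q(a\mid X)\varphi(R_a)\le\Lambda\kappa.$$
The first claim of Lemma A.2 now bounds the first term of (A.2). For the second term, use the bound on row sums together with $\sum_a\Pi_a\mathbb E|r_a-1|\le\sqrt{2\Lambda\kappa}$, which follows from the inequalities of Pinsker and Jensen. ∎

Taking $\Pi=p$, $\Lambda=1$ and $\delta'=0$ gives the middle inequality in Theorem 3.1(b). The last inequality follows from (2.2), since for $\kappa\le H$ and $H\ge2$,
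$$\frac{\Psi(\kappa)}{H-1}-\frac\kappa H\le\frac{1+\pi\sqrt{H/2}}{H-1}\le\frac6{\sqrt H}.$$

### A.4 Upper bounds in Theorem 3.2

Here $r_a$ is the density of $U$ given $A=a$, and $\sum_a\kappa_a\le(T+1)\kappa$. Take $T$ large and put $N=\lceil T/\log^4T\rceil$.

For $j=0,\dots,T+1-N$, cohorts $j,\dots,j+N-1$ and periods $j+1,\dots,j+N-1$ form a staggered panel. Let $G^{(j)}$ be its conjugate weights for the uniform distribution, extended by zero. Put $\bar G=T^{-1}\sum_jG^{(j)}$.

The time weights of the $G^{(j)}$ are distinct translates of one probability vector. Hence the time weights $\bar\xi_t$ of $\bar G$ lie in $[0,1/T]$. The deficits $d_t=1/T-\bar\xi_t$ sum to $(N-2)/T$.

For each $t$, choose $t'\ne t$, and let $E^{(t)}$ be the weight matrix of the contrast
$$\{\bar Y_t(t-1)-\bar Y_t(t)\}-\{\bar Y_{t'}(t-1)-\bar Y_{t'}(t)\}.$$
Cohorts $t-1$ and $t$ differ in treatment only in period $t$. Thus $G^*=\bar G+\sum_td_tE^{(t)}$ has zero row and column sums and time weights exactly $1/T$. Its bias is given by (A.2), with $G^*$ in place of $G$.

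Each cohort belongs to at most $N$ windows, and there are at most $T$ windows. By Lemma A.2, concavity, and $\Psi(0)=0$, the contribution of $\bar G$ to the first term is at most
$$\frac{2\delta}{\log N-1}\cdot\frac1T\sum_j\Psi\Big(\frac1N\sum_{a=j}^{j+N-1}\kappa_a\Big)\le\frac{2\delta(1+1/T)\Psi(\kappa)}{\log N-1}.$$
By the Pinsker and Cauchy–Schwarz inequalities, the contrasts contribute at most
$$2\delta\sum_td_t\big(\sqrt{2\kappa_{t-1}}+\sqrt{2\kappa_t}\big)\le8\delta\sqrt{N\kappa/T}=O\big(\delta\Psi(\kappa)/\log^2T\big).$$
Since $\log N\sim\log T$, this proves the upper bound in (a).

By Lemma A.2, each $G^{(j)}$ has absolute row sums $O(1/N)$. Each cohort enters at most two contrasts, so $G^*$ has absolute row sums $O(1/T)$. The second term of (A.2) is therefore at most
$$O(\delta'/T)\sum_a\min\{2,\sqrt{2\kappa_a}\}=O(\delta'\min\{1,\sqrt\kappa\}).$$
Together with (2.2), this proves the upper bound in (b). ∎

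### A.5 Proof of Theorem 4.1

The lower bound is Theorem 3.1(a). For the upper bound, take $c_t=t/T$ and define
$$L_j=\int_{-1/2}^{1/2}\ell\Big(\frac{j+z}T\Big)dz,\qquad g_{at}=L_{t-a}-L_{t-a-1},\qquad \gamma_t(W)=\sum_{a=1}^{T-1}(W_{a+1}-W_a)g_{at}.$$
Thus $g_{at}$ is the average of $K_t$ over the interval of length $1/T$ centered at $a/T$. We have $\sum_t\gamma_t=0$ and $\mathbb E\gamma_t=0$. The sum over $t$ of the sample covariances of $\gamma_t(W)$ and $Y_t$ therefore converges to
$$\sum_tv_t\tau_t+\mathbb E[\gamma(W)^\top m(U)],\qquad v_t=\mathbb E[\gamma_t(W)W_t].\tag{A.3}$$
Put $D_0=T\rho\log(1/\rho)$. Then $H=\log 2+(T-1)H(\mathrm{Bernoulli}(\rho))\sim D_0$.

*Step 1: time weights.* The expectation $\mathbb E[(W_{a+1}-W_a)W_t]$ equals $\frac\rho2(1-2\rho)^{t-a-1}$ for $t>a$. It equals $-\frac\rho2(1-2\rho)^{a-t}$ for $t\le a$. Since $L_j=L_{-j}$, we get $v_t=\frac\rho2\{S(t-1)+S(T-t)\}$, where
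$$S(k)=\sum_{j=1}^k(L_j-L_{j-1})(1-2\rho)^{j-1}=\mathbb E[L_{\min(k,N)}-L_0]$$
and $N$ is now geometric on $\{1,2,\dots\}$ with parameter $2\rho$.

For $|x|\le\frac12$ we have $4|x|\le|2\sin\pi x|\le2\pi|x|$. Hence $L_j-L_0=\log\min(j,T-j)+O(1)$ for $0<j<T$. Jensen's inequality gives $|S(k)|\le\log(1/\rho)+O(1)$ for $0\le k<T$.

Because $\mathbb P(N\le x)\le2\rho x$, we also have $\mathbb E\log\min(N,1/\rho)\ge\log(1/\rho)-2$. Thus $S(k)=\log(1/\rho)+O(1)$ when $1/\rho\le k\le T-1/\rho$. It follows that
$$\sum_t\Big|\frac{v_t}{D_0}-\frac1T\Big|=O\Big(\frac1{\log(1/\rho)}+\frac1{\rho T}\Big)=o(1).$$

*Step 2: confounding.* For $y\in[-\frac12,\frac12]^T$, put $Z_a=\sum_tg_{at}y_t$. For $0<s<1$, Jensen's inequality and Lemma A.1 give $\sum_ae^{s|Z_a|}\le2Te^{\psi(s)}$. Since switches are independent,
$$\log\mathbb E\,e^{\pm s\gamma(W)^\top y}\le\sum_a\log(1+\rho e^{s|Z_a|})\le2\rho Te^{\psi(s)}.$$
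Applying (A.1) with $Q=P_U\times p$ yields
$$\frac{|\mathbb E[\gamma^\top m]|}{D_0}\le\frac{2\delta}s\Big\{\frac\kappa{D_0}+\frac{2e^{\psi(s)}}{\log(1/\rho)}\Big\}.$$
If $s\uparrow1$ slowly enough, the right side is $2\delta\{\kappa/H+o(1)\}$, uniformly over $\kappa\le H$.

*Step 3: equal weights.* For each $t$, choose two paths that differ only in period $t$. Their difference-in-differences contrast, formed as in Appendix A.4, converges to $\tau_t$ plus an error of at most $4\delta$. Divide the estimator in (A.3) by $D_0$, and add these contrasts with coefficients $1/T-v_t/D_0$. The time weights become exactly $1/T$. By Step 1, the additional bias is $o(1)\delta$. ∎

## Appendix B. Lower Bounds

### B.1 Observational equivalence

We use two facts. First, $I(W;U)\le\mathbb E\,\mathrm{KL}(P_{U\mid W}\|Q)$ for every distribution $Q$. Second, the divergence of a random sign with mean $x$ from a fair sign is
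$$\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\le x^2\log2.\tag{B.1}$$
Put $\eta=\min\{1,\sqrt{\kappa/\log2}\}$.

**Lemma B.1.** *Suppose that $W\sim p$, $I(W;U)\le\kappa$, and $(m,\nu)$ satisfies Assumption 2.2 with $\mathbb E\nu=0$. Define*
$$\mu_t(U,W)=\lambda_t+m_t(U)+W_t\{\tau_t+\nu_t(U)\}.$$
*If $\mathbb E[\mu\mid W]=0$, then $B(p,\xi;\kappa,\delta,\delta')\ge|\tau^*(\xi)|$. In particular, if $\mathbb E[m\mid W]=c+bW$ for a vector $c$ and a scalar $b$, then $B(p,\xi;\kappa,\delta)\ge|b|$ for every $\xi$.*

*Proof.* Let $U'$ be a conditionally independent copy of $U$ given $W$. Define two models by
$$Y^\pm_t(d)=\pm\big[\lambda_t+m_t(U)+d\{\tau_t+\nu_t(U)\}-\mu_t(U',W)\big].$$
The last term has mean zero given $(U,W)$, so both models belong to the class. Their targets are $\pm\tau^*(\xi)$. Their observed outcomes are $\pm\{\mu(U,W)-\mu(U',W)\}$, which have the same law given $W$. No estimator can therefore have asymptotic bias below $|\tau^*(\xi)|$ in both. For the last claim, take $\lambda=-c$, $\tau_t=-b$ and $\nu=0$. ∎

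**Remark B.1.** Suppose that $\mathbb E[m\mid W]=c+bW$ with $b>0$. Replace $W$ by an independent draw from $p$ with probability $\varepsilon$. This ensures $q\ge\varepsilon p$, does not increase the information, and multiplies $b$ by $1-\varepsilon$.

Under staggered adoption, outcomes can also be made independent of $W$ given $U$. The paths $w(0),\dots,w(T)$ are an affine basis of $\mathbb R^T$. Write $m(u)-c=b\sum_a\beta_a(u)w(a)$ with $\sum_a\beta_a=1$. The $\beta_a$ are bounded, and $\mathbb E[\beta_a\mid A]=1\{A=a\}$.

Let $f_0$ be a centered product Laplace density. For a sufficiently large scale, $\sum_a\beta_a(u)f_0(y-bw(a))$ is non-negative for every $u$, and so is a density with mean $m(u)-c$. Draw $Y(0)$ from it and set $Y_t(1)=Y_t(0)-b$. The observed outcome has density $f_0$ in every cohort. Negating all outcomes gives the second model.

### B.2 Proofs of Theorem 3.1(a) and Proposition 4.1

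For Theorem 3.1(a), let $U=W$ with probability $\kappa/H$, independently of $W$. Otherwise let $U$ be a blank symbol. Then $I(W;U)=\kappa$. Set $m_t=\delta(2U_t-1)$ in the first case and $m_t=0$ in the second. Lemma B.1 applies with $b=2\delta\kappa/H$.

For Proposition 4.1, let $U_1,\dots,U_T$ be conditionally independent signs given $W$, and set $m_t=\delta U_t$.

- In (a), take $\mathbb E[U_t\mid W]=\eta W_t$.
- In (b), take $\mathbb E[U_t\mid W]=\sqrt{\kappa/H}\,(2W_t-1)$, where $H=T\log2$.

In both cases (B.1) gives $I(W;U)\le\kappa$, and Lemma B.1 gives the claim. ∎

### B.3 Lower bounds in Theorem 3.2

**Lemma B.2.** *For each $\kappa_0>0$ there is a constant $C$ such that, for every staggered $p$, every $\xi$, and $0<\kappa\le\kappa_0$,*
$$B(p,\xi;\kappa,\delta)\ge\frac{2\delta\,\Psi(\kappa)}{\log T+C}.$$

*Proof.* The function $s\psi'(s)-\psi(s)$ has derivative $s\psi''(s)\ge\pi^2s/4$ and increases from $0$ to $\infty$ on $(0,1)$. Let $s\le s_0$ be the points at which it equals $\kappa$ and $\kappa_0$. Then $\kappa\ge s^2/2$, and convexity of $\psi$ gives $\Psi(\kappa)=\psi'(s)$. Constants $C$ below depend only on $s_0$.

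*Step 1: a single wave.* Write
$$F(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^s=\exp\Big(2s\sum_{j\text{ odd}}\frac{\zeta^j}j\Big)=1+\sum_{j\ge1}a_j(s)\zeta^j.$$
On the unit circle its real part is $f(\theta)=\cos(\pi s/2)\,|\cot(\theta/2)|^s$. For $|\theta|\le\pi$ we have $|F(re^{i\theta})|\le C|\theta|^{-s}$, so Fourier coefficients pass to the limit $r\uparrow1$. Thus $f$ is an even density relative to the uniform law, and $\mathbb E_f\cos j\theta=a_j/2$.

These densities form an exponential family in $s$ with log-partition function $\psi$. Hence
$$\mathbb E_f\log|\cot(\theta/2)|=\psi'(s),\qquad \mathrm{KL}(f\,\|\,\text{uniform})=\kappa.$$
The Fourier series of the square wave has bounded partial sums, so
$$g(v):=\mathbb E_f\operatorname{sign}\sin(\theta+v)=\sum_{j\text{ odd}}g_j\sin jv,\qquad g_j=\frac{2a_j}{\pi j}\ge0.$$
Next, $2\sum_{j\text{ odd}}r^j\cos(j\theta)/j=\log|(1+re^{i\theta})/(1-re^{i\theta})|$ is bounded in absolute value by $|\log|\cot(\theta/2)||$. Taking expectations and letting $r\uparrow1$ gives
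$$\frac\pi2\sum_{j\text{ odd}}g_j=\psi'(s).\tag{B.2}$$

Each $a_j(s)$ is a polynomial with non-negative coefficients and no constant term. Therefore $a_j(s)\le(s/s_0)a_j(s_0)$. At $s=s_0$,
$$\sum_j\frac{a_j}j\sum_{k\le j}\frac1k=\int_0^1\frac{F(x)-1}x\log\frac1{1-x}\,dx<\infty.$$
Consequently,
$$\sum_{j\text{ odd}}g_j(1+\log j)\le Cs.\tag{B.3}$$

*Step 2: an exact step function.* Let $u$ range over the half-integers with $|u|<T$. Say that a function of $u$ *has cost at most $b$* if it equals $\int\sin(\omega u)\,\chi(d\omega)$ for a signed measure $\chi$ on $(0,\infty)$ with total variation $\|\chi\|\le b$. Put
$$S_j(u)=\int_{\pi/T}^\pi\sin(j\omega u)\frac{d\omega}\omega=\int_{j\pi/T}^{j\pi}\sin(\omega u)\frac{d\omega}\omega.$$
Then $S_j-S_1$ has cost at most $2\log j$.

Integrating the Dirichlet kernel gives $\int_0^\pi\sin(\omega u)/\{2\sin(\omega/2)\}\,d\omega=\frac\pi2\operatorname{sign}u$. With $\operatorname{Si}(x)=\int_0^x(\sin v)/v\,dv$, it follows that
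$$\frac\pi2\operatorname{sign}u-S_1(u)=\int_0^\pi\sin(\omega u)\Big\{\frac1{2\sin(\omega/2)}-\frac1\omega\Big\}d\omega+\operatorname{Si}(\pi u/T).$$
The expression in braces is bounded, so the first term has bounded cost. For the second, extend $\operatorname{Si}(\pi x)$ from $[-1,1]$ to a smooth odd function with compact support. This extension is the sine transform of an integrable function. Substituting $x=u/T$ shows that the second term also has cost bounded independently of $T$.

Thus $\frac\pi2\operatorname{sign}u-S_j(u)$ has cost at most $C(1+\log j)$. Multiply by $g_j$, sum, and use (B.2) and (B.3). We obtain a signed measure $\chi$ with $\|\chi\|\le Cs$ such that
$$\int_{\pi/T}^\pi g(\omega u)\frac{d\omega}\omega+\int\sin(\omega u)\,\chi(d\omega)=\psi'(s)\operatorname{sign}u.\tag{B.4}$$

*Step 3: the confounder.* Let $M=\log T+2\|\chi\|/s$, so that $M\le\log T+C$. Independently of $A$, draw a frequency $\omega$, a waveform $y$, and an angle $\theta$ from the following mixture.

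- With measure $d\omega/(M\omega)$ on $[\pi/T,\pi]$, take $y=\operatorname{sign}\sin$ and $\theta\sim f$.
- With measure $2|\chi|(d\omega)/(Ms)$, take $y=\pm\sin$, with the sign of $\chi$ at $\omega$. Draw $\theta$ from the density $1+s\cos\theta$.

Put $\phi=\theta-\omega A$ modulo $2\pi$, and define
$$U=(\omega,y,\phi),\qquad m_t(U)=\delta\,y\big(\phi+\omega(t-\tfrac12)\big).$$
Given $(A,\omega,y)$, the divergence of $\phi$ from the uniform law is $\kappa$ in the first case. It is at most $s^2/2\le\kappa$ in the second. Hence $I(A;U)\le\kappa$.

With $u=t-\frac12-A$, we have $m_t=\delta\,y(\theta+\omega u)$ and $\operatorname{sign}u=2W_t-1$. In the second case, $\mathbb E\sin(\theta+v)=\frac s2\sin v$. By (B.4),
$$\mathbb E[m_t\mid A]=\frac{\delta\,\psi'(s)}M(2W_t-1).$$
Lemma B.1 applies with $b=2\delta\Psi(\kappa)/M$. ∎

To prove the lower bound in Theorem 3.2(a), fix $\varepsilon>0$. By (2.2), there is a $\kappa_0$ such that $\Psi(\kappa)\le(1+\varepsilon)\kappa$ for $\kappa\ge\kappa_0$. Use Theorem 3.1(a) above $\kappa_0$ and Lemma B.2 below it. Letting $T\to\infty$ and then $\varepsilon\downarrow0$ gives the bound uniformly in $\kappa$.

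For (b), the classes are nested, so it remains to obtain the term in $\delta'$. Let $k=\lfloor(T+1)/2\rfloor$. Let $U$ be a sign whose conditional mean is $\eta$ for $A<k$, is $-\eta$ for $A>T-k$, and is zero otherwise. Then $\mathbb EU=0$, and $I(A;U)\le\kappa$ by (B.1). Take $\lambda=m=0$ and
$$\nu_t=\delta'U\,1\{t\le k\},\qquad\tau_t=-\delta'\eta\,1\{t\le k\}.$$
A unit treated in a period $t\le k$ has $A<k$, so $\mathbb E[\mu\mid A]=0$. Lemma B.1 gives $B\ge\delta'\eta k/T\ge\delta'\eta/2$. ∎

### B.4 Proof of Theorem 3.3 and Remark 3.1

Let $\sigma(x)=\operatorname{sign}\sin(2\pi x/T)$. For a shift $c$, put
$$y_t=\int_{t-1}^t\sigma(x-c)\,dx,\qquad h(a)=w(a)^\top y=\int_a^T\sigma(x-c)\,dx,\qquad\bar h=\sum_a\Pi_ah(a).$$
Then $|y_t|\le1$ and $Jy=y$.

Let $c$ be uniform on $[0,T)$, and put $d=|a-a'|$. If $d\le T/2$, the interval between $a$ and $a'$ contains a sign change with probability $2d/T$. In that event $|h(a)-h(a')|$ is uniform on $[0,d]$, and otherwise it equals $d$. Thus
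$$\mathbb E_c|h(a)-h(a')|=d(1-d/T)=\|J(w(a)-w(a'))\|^2.$$
For $d>T/2$, the same identity follows by passing to the complementary arc.

Averaging over independent $a,a'\sim\Pi$ turns the right side into $2V$. By the triangle inequality, some shift $c$ therefore satisfies $\sum_a\Pi_a|h(a)-\bar h|\ge V$. Fix this shift.

Let $U$ be a sign with $\mathbb E[U\mid A=a]=x_a$, and set $Y_t(0)=Y_t(1)=m_t(U)=\delta Uy_t$. Then (3.1) equals
$$\frac\delta V\sum_a\Pi_ax_a\{h(a)-\bar h\}.\tag{B.5}$$
With $x_a=\eta\operatorname{sign}(h(a)-\bar h)$, this is at least $\delta\eta$, and $I(A;U)\le\kappa$ by (B.1). This proves the theorem.

For Remark 3.1, take $c=0$, so that $h(a)=-\min(a,T-a)$. Set $x_0=x_T=1$ and $x_a=0$ otherwise. By (B.1), $I(A;U)\le2\log2/(T+1)$. For the stated $\Pi$, we have $\Pi_0+\Pi_T\to\frac12$, $\bar h\sim-T/8$ and $V\sim T/16$. Hence (B.5) equals $(1+o(1))\delta$. ∎
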